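# The low-temperature steady state of the partially asymmetric Sherrington–Kirkpatrick model maximizes the stability margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** At low temperature, an equilibrium system occupies its states of least energy. No comparable rule is available for most disordered systems that break detailed balance. Here we prove one for the zero-field Sherrington–Kirkpatrick model with asynchronous updates and centered Gaussian couplings, for every correlation $0<\eta<1$ between $J_{ij}$ and $J_{ji}$. We take time to infinity first, then the system size, and then the inverse temperature. The steady state concentrates on configurations of asymptotically maximal margin: apart from a vanishing fraction of sites, the weakest alignment of a spin with its local field is as large as the couplings permit. The system is then frozen, and its dissipated power per spin tends to zero. For sufficiently small $\eta>0$ we also obtain the margin and the distribution of local stabilities explicitly. The proof shows that any escape from a state of large margin can be reproduced, at a strictly lower cost, from every state of smaller margin.

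## Introduction

The stationary distribution of an equilibrium system can be written down without solving its dynamics. Once detailed balance is broken, the weight of a state depends on all the routes into and out of it [1]. Finding a property of the state itself that predicts this weight is a long-standing aim of nonequilibrium physics [2].

The Sherrington–Kirkpatrick (SK) model with asymmetric couplings is a natural place to ask the question. Aguilera, Igarashi and Shimazaki [3] computed the order parameters and entropy production of the fully asymmetric model by a path integral method. They noted that the method gives no analytical solution when the couplings are partially symmetric. Earlier work argued that random asymmetry removes the spin-glass phase at positive temperature [4,5]. These calculations take the number of spins $N$ to infinity before time. They need not describe the stationary distribution of a large finite network.

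That distribution may be governed by rare states. Partially symmetric networks are predicted to have exponentially many fixed points [6], and deep states survive non-conservative forces in spherical $p$-spin models [7]. Treves and Amit [8] studied *gapped* states, in which every spin agrees with its field by a positive margin. For symmetric couplings, the largest margin was determined in [9,10]. Sellke [11] used gapped states to prove exponentially slow mixing of the equilibrium dynamics, and remarked that they are presumably exponentially rare under the Gibbs measure. There is also evidence that they are hard to find algorithmically [12].

Here we show that, for every coupling correlation strictly between zero and one, the low-temperature steady state of the asynchronous model selects the states of *largest* margin. To our knowledge, this selection rule has not been established before.

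We first define the model and state the rule. We then make it explicit for weakly correlated couplings and derive its consequences for freezing and entropy production. Finally, we reduce it to a comparison of escape costs, which is proved in the Supplementary Notes.

## Results

### Asynchronous, partially asymmetric Sherrington–Kirkpatrick model

Let $J$ be a centered Gaussian $N\times N$ matrix with

$$
\mathbb E\,J_{ij}J_{kl}=\frac{\delta_{ik}\delta_{jl}+\eta\,\delta_{il}\delta_{jk}}{N}. \tag{1}
$$

The couplings are fully asymmetric at $\eta=0$ and symmetric at $\eta=1$. A configuration $x\in\{\pm1\}^N$ has local fields $h=Jx$ and *stabilities* $\lambda_i(x)=x_ih_i$. In the continuous-time chain $X_t$, spin $i$ flips at rate

$$
w_i(x)=\frac1{1+e^{2\beta\lambda_i(x)}},\qquad \tfrac12e^{-2\beta(\lambda_i)_+}\le w_i\le e^{-2\beta(\lambda_i)_+}. \tag{2}
$$

This is the asynchronous rule of [3] with zero fields and zero mean coupling. We write $\pi$ for its unique stationary distribution. "With high probability" (w.h.p.) refers to $J$, as $N\to\infty$ at fixed $\eta$ and $\beta$.

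### Stability margin

Let $F_x(\kappa)$ be the fraction of sites with $\lambda_i(x)<\kappa$. Call $\kappa$ *attainable* if, for every $\delta>0$, w.h.p. some $x$ has $F_x(\kappa)\le\delta$. The *maximal margin* $\kappa_*(\eta)$ is the supremum of the attainable values. It is a property of the couplings alone.

With $\Phi$ the standard normal distribution function, set

$$
\Sigma(\kappa)=\log2+\max_m\Big[\log\Phi(m-\kappa)-\frac{m^2}{2\eta}\Big]. \tag{3}
$$

This is the annealed entropy of configurations with margin $\kappa$, of the kind computed in [8]. Let $\kappa_a(\eta)$ be its unique zero and $m_a(\eta)$ the corresponding maximizer.

**Theorem 1.** *The function $\kappa_*$ is nondecreasing on $(0,1]$ and satisfies $0<\kappa_*\le\kappa_a$. There is $\eta_0\in(0,1)$ such that $\kappa_*(\eta)=\kappa_a(\eta)$ for $0<\eta\le\eta_0$.*

The proof is in Supplementary Note 6. Expanding Eq. 3 gives $\kappa_a=\eta/\sqrt{2\pi}+O(\eta^2)$.

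### Selection of the steady state

Our main result is that the dynamics attains this maximum.

**Theorem 2.** *Let $0<\eta<1$, $0<\kappa'<\kappa_*(\eta)$ and $0<\theta<1$. There are $c>0$ and $\beta_0<\infty$ such that, for each fixed $\beta\ge\beta_0$, w.h.p.*

$$
\pi\{x:F_x(\kappa')\ge\theta\}\le e^{-c\sqrt\beta\,N}. \tag{4}
$$

The proof applies unchanged along any subsequence of sizes, with $\kappa_*$ defined along that subsequence.

For weakly correlated couplings, the margin determines the whole distribution of stabilities.

**Corollary 3.** *Let $0<\eta\le\eta_0$ and draw $x$ from $\pi$. As $N\to\infty$ and then $\beta\to\infty$, the empirical distribution of the $\lambda_i(x)$ converges weakly, in probability, to the law with density*

$$
\frac{e^{-(\lambda-m_a)^2/2}}{\sqrt{2\pi}\,\Phi(m_a-\kappa_a)}\,\mathbf 1\{\lambda\ge\kappa_a\}. \tag{5}
$$

This is also proved in Supplementary Note 6.

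### Freezing and steady-state entropy production

Let $x^i$ be $x$ with spin $i$ reversed. The steady-state entropy production rate is

$$
\dot S=\sum_x\pi(x)\sum_iw_i(x)\log\frac{w_i(x)}{w_i(x^i)},
$$

and $\dot S/\beta$ is the dissipated power.

**Corollary 4.** *Let $0<\eta<1$ and $\varepsilon>0$. There is $c>0$ such that, for each sufficiently large fixed $\beta$, w.h.p. $\dot S\le\varepsilon\beta N$ and*

$$
\mathbb P_\pi\big(X_t\cdot X_0\ge(1-\varepsilon)N\text{ for all }t\le e^{c\sqrt\beta N}\big)\ge1-e^{-c\sqrt\beta N}.
$$

*Proof.* Let $\mathcal A$ be the set in Eq. 4, with $\kappa'=\kappa_*/2$ and $\theta$ small. Suppose two configurations outside $\mathcal A$ differ at exactly $k=\lceil4\theta N\rceil$ sites. Their fields then differ by at least $2\kappa'$ at $k/2$ sites or more, contradicting Lemma 1 below. A trajectory that avoids $\mathcal A$ therefore stays within Hamming distance $k$ of its start. It visits $\mathcal A$ before time $T$ with probability at most $(1+NT)\pi(\mathcal A)$.

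The logarithm in $\dot S$ equals $-2\beta\lambda_i+O(\beta|J_{ii}|)$. W.h.p. $\|J\|\le3$ and $\max_i|J_{ii}|\to0$. By Cauchy–Schwarz, $\dot S/(\beta N)$ is at most $6\sqrt\theta$ plus a term that vanishes as $N\to\infty$. ∎

### Comparison of escape costs

Fix the parameters of Theorem 2 and let $\mathcal A=\{x:F_x(\kappa')\ge\theta\}$. A *passage* from one set to another is a piece of trajectory that joins them and visits neither in between.

**Proposition 5.** *There are $c,C,\zeta>0$ such that, for each sufficiently large fixed $\beta$, w.h.p. there exist $x^*\notin\mathcal A$ and $V\in[c\sqrt\beta,C\sqrt\beta]$ with the following properties.*

*(i) The stationary rate of passages from $x^*$ to $\mathcal A$ is at most $Ne^{-(1-\zeta/4)VN}$.*

*(ii) The hitting time $\tau_*$ of $x^*$ satisfies $\mathbb E_xe^{-\tau_*}\ge e^{-(1-\zeta/2)VN}$ for every $x\in\mathcal A$.*

*Proof of Theorem 2.* By (ii), $\mathbb P_x(\tau_*\le VN)\ge\frac12e^{-(1-\zeta/2)VN}$ on $\mathcal A$. Passages in the two directions alternate, so their stationary rates agree. Hence

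$$
\tfrac12\,\pi(\mathcal A)\,e^{-(1-\zeta/2)VN}\le VN\cdot Ne^{-(1-\zeta/4)VN},
$$

which gives Eq. 4. ∎

This balance of entry and exit costs follows the approach of Freidlin and Wentzell [13]. The difficulty is that here no energy barrier sets the costs.

The mechanism is as follows. Reversing a small fraction of the spins can cancel the fields on a much smaller set. With non-reciprocal couplings, that set can cycle indefinitely without any flip against a field. Its motion can reverse further spins, and the only price is the improbability of the required order of updates. Balancing this price against the initial thermal cost gives the scale $\sqrt\beta$.

We do not compute the coefficient of $\sqrt\beta$. We extract a schedule from the cheapest escape out of $x^*$ and carry it out near an arbitrary $x\in\mathcal A$. The fields to be cancelled there are smaller, so proportionally fewer reversals are needed.

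## Discussion

Theorem 2 gives an extremal principle for a disordered system without detailed balance. The selected quantity is the lower edge of the distribution of stabilities. The number of states with a given margin does not affect the outcome, because their entropy is at most $N\log2$ while the cost differences are of order $\sqrt\beta N$.

Both inequalities in $0<\eta<1$ are used. Positive correlation creates gapped states. Imperfect correlation creates small groups of spins with oppositely signed mutual couplings, which power the escape. At $\eta=1$ the steady state is the Gibbs measure, which instead maximizes the *mean* stability as $\beta\to\infty$.

The results concern the stationary law, so they do not contradict predictions made with $N\to\infty$ at fixed time [3–5]. We give no useful estimate of $\beta_0$, and we do not treat synchronous updates or external fields. The identity $\kappa_*=\kappa_a$ is proved here only for small $\eta$. Corollary 3 extends to every $\eta\in(0,1)$ at which that identity holds.

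# Supplementary Information

## Supplementary Note 1: Gaussian estimates

Throughout, put

$$
s=\beta^{-1/2},\qquad \ell=\log(1/s),\qquad q_0=\ell s^2N,\qquad g=\sqrt{8\ell}.
$$

Constants do not depend on $\beta$ or $N$. In Notes 1–5, statements hold w.h.p. for each sufficiently large $\beta$, and $o(\cdot)$ and $O(\cdot)$ refer to $\beta\to\infty$ after $N\to\infty$. We suppress integer rounding.

The symbol $|v|$ denotes the Euclidean norm, and distances between configurations are Hamming distances. A *path* is a sequence of single flips. We use standard Gaussian concentration, net arguments and Gaussian matrix norm bounds, including $\|J\|\le3$.

**Lemma 1.** *For $y>0$ there are $c_y,C_y>0$ such that every path $x^0,\dots,x^b$ with $b\le c_yN$ satisfies*

$$
\#\{i:\max_t|(J(x^t-x^0))_i|\ge y\}\le C_y\frac{b^2}N\log\frac{eN}b. \tag{S1.1}
$$

*For a single matrix $G$ with independent $\mathcal N(0,1/N)$ entries, at most $N$ rows and $q\le c_yN$ columns, the same holds for $b\le q$ with $\log(eq/b)$ in place of $\log(eN/b)$.*

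*Proof.* Let $p$ be the number of columns. At most $\exp(3k\log(ep/k))$ vectors $v\in\{0,\pm2\}^p$ have $k$ or fewer nonzero entries. Each image has covariance at most $(8k/N)I$. So $n$ specified coordinates, with specified signs, all exceed $u$ with probability at most $\exp(-nu^2N/16k)$.

For $k\le b$ take $u=\frac y7(k/b)^{1/4}$ and $n=\lceil Ck^2\log(ep/k)/(Nu^2)\rceil$. For small $c_y$, the quantity $u^2N/k$ dominates $\log(2eN/n)$. A union bound shows that fewer than $n$ coordinates reach $u$, simultaneously for all $v,k,b$.

Now cut the path into dyadic segments, with $2^j$ segments of length $k=2^{-j}b$ at level $j$. Each initial piece of the path uses at most one segment per level, and the thresholds $u$ sum to less than $y$. Level $j$ contributes at most $C_y(1+j)2^{-j/2}(b^2/N)\log(ep/b)$ sites. Summing over $j$ proves the claim. ∎

A path of $m$ flips confined to $b$ sites can be cut into segments of length $b$, each starting within distance $b$ of $x^0$. The count in Eq. S1.1 for such a path is therefore at most

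$$
C_y(m+b)\frac bN\log\frac{eN}b. \tag{S1.2}
$$

For $G$, the corresponding bound is $C_y(m+q)q/N$.

The next two lemmas show that one flip can move the fields on a small set by $g/\sqrt N$ to leading order, and on average by no more.

**Lemma 2.** *Fix $C'$. If $v\in\{0,\pm2\}^N$ has $k\le C'sN$ nonzero entries and $|I|\le C'q_0$, then $|(Jv)_I|\le gk/\sqrt N+o(\sqrt{q_0})$.*

*Proof.* Put $k'=k+C'q_0$. The covariance of $(Jv)_I$ is at most $(4k'/N)I$. Concentration and a union bound over $v$ and $I$ give

$$
|(Jv)_I|\le2\sqrt{k'/N}\,\Big(\sqrt{2k'\log(2eN/k')}+O(\sqrt{q_0\ell})\Big).
$$

Finally, $k'\sqrt{\log(2eN/k')}\le k'\sqrt\ell+O(sN)$. ∎

Call an interval $P$ of sites *$(\gamma,\tau)$-rich* for $(x,U)$ if, for every nonzero $w$ supported on $P$, at least $s^\tau N$ sites $j\in U\setminus P$ satisfy

$$
x_j(J^{\mathsf T}w)_j\ge\sqrt{2\gamma\ell/N}\,|w|.
$$

**Lemma 3.** *Fix $\alpha,\gamma,\tau>0$ with $\alpha+\gamma<\tau<1$. For all $x$ and all $U$ with $|U|\ge s^\alpha N$, any family of disjoint intervals of length at most $s^{\alpha+\tau}N/4$ contains at most $s^{-\tau}$ intervals that are not rich.*

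*Proof.* Fix $x$, $U$ and $\lceil s^{-\tau}\rceil$ such intervals. At least half of $U$ lies outside them. Choose a unit vector $w$ on each interval. For $j$ in that half, the variables $\sqrt N x_j(J^{\mathsf T}w)_j$ are independent standard Gaussians, also across intervals.

Each exceeds $\sqrt{2\gamma\ell}+1$ with probability $s^{\gamma+o(1)}$. For a given interval, fewer than $2s^\tau N$ do so with probability at most $\exp(-s^{\tau-c}N)$, for some $c>0$. This absorbs an $s^2$-net of unit vectors, which has size $e^{O(\ell|P|)}$. Moving to a net point changes at most $9s^4N$ of the variables by more than one.

Thus all the intervals fail with probability at most $\exp(-s^{-c}N/2)$. Sum over the $4^N$ choices of $(x,U)$ and the polynomially many choices of intervals. ∎

**Lemma 4.** *For $\rho>0$ there is $c>0$ such that $\sum_{j\in U}|(J^{\mathsf T}w)_j|\ge c|w|\sqrt N$ whenever $|U|\ge\rho N$ and $w$ has at most $cN$ nonzero entries.*

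*Proof.* Fix a unit vector $w$ supported on at most $\rho N/3$ sites. Off its support, the variables $\sqrt N(J^{\mathsf T}w)_j$ are independent standard Gaussians. At least $\rho N/3$ of them lie in $[-u,u]$ with probability at most $2^Nu^{\rho N/3}$, which is below $e^{-N}$ for small $u$. Otherwise every sum is at least $\rho u\sqrt N/3$. For small $c$, the sparse unit vectors have a $(\rho u/18)$-net of size at most $e^{N/2}$, and $\|J\|\le3$ completes the proof. ∎

## Supplementary Note 2: Moving fields with a small set of spins

We next measure how effectively $q$ spins can move the fields on $t$ target sites. Fix $y>0$ and let $\psi(u)=\min\{y,(y-u)_+\}$. For a $t\times q$ matrix $G$, define

$$
R(G,m)=\min\sum_{i=1}^t\psi\big(\max_j(Gz_j)_i\big).
$$

The minimum is over paths $(z_j)$ in $\{\pm1\}^q$ with at most $m$ flips and any starting point.

We also need a version that tolerates errors. Choose checkpoints $z_0,\dots,z_{\lceil m/b\rceil}$ with consecutive distances at most $b$, and assign a checkpoint $j(i)$ to each row. Let $R_b(G,m)$ be the minimum over these choices of

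$$
\max\sum_i\psi\big((Gz'_{j(i)})_i\big),
$$

where the maximum is over all $z'_j$ within distance $b$ of $z_j$. Write $\bar R(t,q,m)$ and $\bar R_b(t,q,m)$ for the means when $G$ has independent $\mathcal N(0,1/N)$ entries.

**Lemma 5.** *Fix $y,\delta>0$ and $\varepsilon'\in(0,1)$. Let $q=AN$ with $s^2\le A\le s^{3/4}$, let $A^{1.6}N\le t\le A^{1.2}N$, and let $b=\varepsilon'q$ and $m\le N^2$.*

*(a) For all disjoint $T,S$ of sizes $t,q$ and all $x$, the matrix $G=(-x_iJ_{ij})_{i\in T,j\in S}$ satisfies $|R-\bar R|\le\delta t$ and $|R_b-\bar R_b|\le\delta t$.*

*(b) $\bar R_b\le\bar R+3\delta t+C_{y,\delta}\,\varepsilon'\log(e/\varepsilon')\,A(m+q)$.*

*(c) $\bar R\ge yt/5$ if $m\le c_yt/A$, and $\bar R\le\delta t$ if $m\ge C_yt/A$.*

*Proof.* (a) The entries of $G$ are independent because $T$ and $S$ are disjoint. Both functions are $\sqrt{tq}$-Lipschitz in the Frobenius norm. A deviation of $\delta t$ thus has probability at most $2\exp(-\delta^2t/2A)$. There are $e^{O(q\ell)}$ choices of sets, signs and $m$, and $t/A\gg q\ell$.

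(b) Take every $b$-th point of an optimal path, and assign each row to the checkpoint preceding its maximum. By Lemma 1, rounding and errors each change $Gz$ by less than $\delta$, except on $C_\delta(b^2/N)\log(eq/b)$ rows per checkpoint. Each exceptional row contributes at most $y$.

(c) By Lemma 1 and the bound following Eq. S1.2, at most $C_yA(m+q)$ rows ever reach $y/2$. This gives the first claim. For the second, split the rows into groups of size $t_0=q^2/(4y^2N)$. For each group, move to the sign vector of the sum of its rows. A row of that group then has $(Gz)_i$ with mean $q\sqrt{2/(\pi t_0N)}>1.5y$ and variance at most $A$. The path uses at most $q(t/t_0+1)\le C_yt/A$ flips. ∎

Part (a) lets us transfer an optimal escape from one set of spins to another without knowing the value of $\bar R$.

## Supplementary Note 3: Escape from a state of large margin

Fix $\kappa\in(\kappa',\kappa_*)$ and a configuration $x^*$ with $F_{x^*}(\kappa)\le\beta^{-3}$. A spin is *wrong* if it differs from $x^*$, and a flip is *outward* if it makes a spin wrong.

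Fix $\sigma\ge1$ and small $\varepsilon,\delta>0$ such that $p=\sigma/\varepsilon$ is an integer. An *escape path* starts at distance $n_0=sN/\ell$ from $x^*$ and never comes closer. It ends once $\sigma sN$ initially correct sites have flipped. Call these sites *new*. Divide the path into $p$ *stages*, each containing the first flips of $\varepsilon sN$ new sites.

We use a second, finer division of the path into *blocks*, each made of $1/s$ *windows*. At the start of a block, define its *soft set*

$$
S=\{i:x_i^*h_i\le\delta\}.
$$

A window ends when $r=s^{5/2}N$ distinct sites outside $S$ have flipped in it. By Lemma 1, at any time only $O(q_0)$ sites have $x_i^*h_i<\kappa-\delta$. In particular, $|S|=O(q_0)$.

Assign to a flip of site $i$ the *charge*

$$
\ell\,\mathbf 1\{i\in S\}+\big(1+2\beta(\lambda_i)_+\big)\mathbf 1\{\text{the flip is outward}\}.
$$

Finally, with $y=\kappa-4\delta$ in the definition of $\bar R$, put

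$$
\varphi(q)=\min_{s^3N\le t\le r}\ \min_m\ \frac{\ell m+2\beta\bar R(t,q,m)}t. \tag{S3.1}
$$

For $q$ of order $q_0$, Lemma 5(c) gives

$$
c_\kappa\,\beta\min\{1,q_0/q\}\le\varphi(q)\le2\beta\kappa. \tag{S3.2}
$$

**Lemma 6.** *(a) If every escape path has total charge at least $VN$, then from any configuration at distance $n_0$ the chain follows an escape path with probability at most $e^{-(1-2\delta)VN}$.*

*(b) Suppose an escape path has total charge $VN=O(\sqrt\beta N)$. Then there are integers $q_1\le\dots\le q_p$ and nonnegative vectors $v_1,\dots,v_p$, on a set $I$ of size $O(q_0)$, such that*

$$
\delta q_0\le q_k\le\big(C_\kappa(k\varepsilon)^2+2\delta\big)q_0,\qquad |v_k|\le g\varepsilon s\sqrt N+o(\sqrt{q_0}). \tag{S3.3}
$$

*The sets $I_k=\{i\in I:(v_1+\dots+v_k)_i\ge\kappa-\delta\}$ satisfy $|I_k|\ge q_k-2\delta q_0$, and*

$$
V\ge\varepsilon s\sum_{k=1}^p\varphi(q_k)-3\delta\sigma\sqrt\beta. \tag{S3.4}
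$$

*Proof of (a).* Most wrong spins have negative stability, so the total flip rate is at least $n_0/3$. Let $c_i$ be the charge of flipping $i$ next. By Eq. 2,

$$
\sum_iw_i\big(e^{(1-\delta)c_i}-1\big)\le O(q_0s^{\delta-1})+eNe^{-\delta\beta\kappa}=o(n_0).
$$

Hence $\exp[(1-\delta)\,\text{charge}-\omega\cdot\#\text{flips}]$ is a supermartingale for the jump chain, for some $\omega=o(1)$. On an escape path at least half of the flips are outward, and each of those has charge at least one. So the number of flips is at most twice the charge, and (a) follows.

*Proof of (b).* The path has $O(N/s)$ flips. Within a block, only $O(s^{3/2}N)$ distinct sites flip.

**(i) Number of windows.** Let there be $n_w$ windows. Let $n_+$ count the pairs of a window and a site outside $S$ that flips outward in it.

At most $O(sN)$ outward flips have stability above $\delta/2$, because of their charge. For any other such pair, the field has moved by $\delta/2$ since the block began. By Lemma 1, a movement of $\delta/4$ by the start of the window occurs at $O(s^3\ell N)=o(r)$ sites per window. By Eq. S1.2, a movement of $\delta/4$ within the window accounts for $O(s\ell^2N)+o(n_wr)$ pairs in total. Therefore $n_+=O(s\ell^2N)+o(n_wr)$.

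Now consider a site outside $S$ that flips only inward during a window, and match it to its latest outward flip. Either that flip is counted in $n_+$, or it occurred in an earlier soft set, or the site was wrong initially. Thus

$$
(n_w-1)r\le2n_++O\big((sn_w+1)q_0\big)+n_0,
$$

so $n_w=O(\ell^2s^{-3/2})$.

**(ii) The vectors $v_k$.** Among the blocks that start before stage $k$ ends, choose one with the largest soft set $S_k$, and let $t_k$ be its starting time. Put $q_k=|S_k|+\delta q_0$ and $I=\bigcup_kS_k$. Lemma 1 gives the bound on $q_k$.

Group the new sites by stage, adding the initially wrong sites to the first group. Split each group into at most $2^p$ classes, according to the times $t_1,\dots,t_p$ at which a site is wrong. For $i\in I$, let

$$
(v_k)_i=\sum_{K\text{ a class of group }k}\Big|2\sum_{j\in K}J_{ij}x_j^*\Big|.
$$

Lemma 2 bounds $|v_k|$. At time $t_k$, the wrong sites form a union of classes from the first $k$ groups. Hence every site of $S_k$ with $\lambda_i(x^*)\ge\kappa$ belongs to $I_k$.

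**(iii) The charge.** Consider a window contained in stage $k$. Enlarge $S$ to a set $S'$ of size $q_k$ by adding sites that do not flip in the window. Let $(z_j)$ be the path of the spins on $S'$.

Keep a new site that first flips in this window only if its stability was at least $\kappa-\delta$ when the block began, and each of the following is less than $\delta$ in absolute value:

- its change of field between the start of the block and the start of the window;
- its change of field due to spins outside $S$, at any time in the window;
- the contribution of $z_0$ to its field.

Also discard the windows that straddle two stages or keep fewer than $s^3N$ sites. By step (i), Lemma 1 and Eq. S1.2, only $O(s^{3/2}\ell^3N)$ new sites are lost in total.

Let $T$ be the set kept in a remaining window, and let $G=(-x_i^*J_{ij})_{T\times S'}$. Site $i\in T$ first flips with stability at least $y-\max_j(Gz_j)_i$. If $S$ makes $m$ flips, the window has charge at least

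$$
\ell m+2\beta R(G,m)\ge|T|\big(\varphi(q_k)-2\delta\beta\big),
$$

by Lemma 5(a). Summing over windows proves Eq. S3.4. ∎

## Supplementary Note 4: Control by non-reciprocal couplings

We say that a set can be reached from $x$ at *cost* $K$ if its hitting time $\tau$ satisfies $\mathbb E_xe^{-\tau}\ge e^{-K}$. Costs add under concatenation.

We bound costs by prescribing, at each step, a set of permitted flips. Suppose there are $k$ choices, the chosen spin has stability $\lambda$, and the total flip rate is at most $\Omega$. By Eq. 2, the step contributes at most

$$
\log\frac{2(1+\Omega)}k+2\beta\lambda_+. \tag{S4.1}
$$

The cost is at most the largest sum of these contributions along a permitted path. This follows by comparing the chain with the one that chooses uniformly among permitted flips. A flip with $\lambda<0$ is called *free*.

### Construction of a machine

A *machine of size $q=AN$* consists of disjoint sets $\mathsf A,\mathsf B,\mathsf Q$ of sizes $n,n,q$, where $n=\nu q$. The groups $\mathsf A$ and $\mathsf B$ form a *clock*: one follows the other, which opposes it, as in the non-reciprocal Ising model of [14]. The clock drives the *register* $\mathsf Q$. In terms of the magnetizations of the groups, the *drive* is

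$$
M\sqrt A\,m_{\mathsf B}\ \text{ on }\mathsf A\cup\mathsf Q,\qquad -M\sqrt A\,m_{\mathsf A}\ \text{ on }\mathsf B.
$$

**Lemma 7.** *Let $0<\eta<1$ and $\theta_1>0$. There is $C_2\ge1$, depending only on $\theta_1$, such that for every $\nu\in(0,1)$ and $M\ge1$ there is $D$ with the following property. Whenever $s^2\le A\le s^{3/4}$, every subset $U$ of density at least $\theta_1$ in an interval $P$ of length $Dq$ contains a machine $S=\mathsf A\cup\mathsf B\cup\mathsf Q$ such that:*

*(a) for all $z\in\{\pm1\}^S$, the vector $J_{SS}z$ is within $C_2A\sqrt N$ of the drive;*

*(b) $\|J_{ST}\|\le C_2\sqrt A$ for all $T$ outside $P$ with $|T|\le A^{1.1}N$;*

*(c) $\|J_{SS'}\|,\|J_{S'S}\|\le C_2\sqrt A$ if $S'$ is a machine of size $2q$ constructed in a disjoint interval.*

*Proof.* Cut $P$ into pieces $B$ of size $\bar n=2n/\theta_1$. For $i\in P\setminus B$, put

$$
\xi_i=\sum_{j\in B}J_{ij},\qquad \xi_i'=\sum_{j\in B}J_{ji},\qquad \mu=M\sqrt A\,\bar n/n.
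$$

Give $i$ type $\mathsf A$ if $(\xi_i,\xi'_i)$ is within $\frac14\sqrt{\bar n/N}$ of $(\mu,-\mu)$, and type $\mathsf Q$ if it is that close to $(\mu,0)$. Because $\eta<1$, both types have probability at least some $p_0>0$ that is independent of $A$ and $D$.

Call $B$ deficient if $U$ contains fewer than half the expected number of sites of either type. Fix $U$ and $k$ pieces, and count only sites outside these pieces. For large $D$, independence shows that all $k$ are deficient with probability at most $e^{-ckp_0|U|}$. A sufficiently large constant $k$ absorbs the $2^{|P|}$ choices of $U$. Increasing $D$, we find a piece $B$ that is not deficient and in which $U$ has density at least $\theta_1/2$.

For this $B$, list the sites of each type in index order and cut the list into groups of size $8q/\theta_1$. Each list has at most twice its expected length. For large $D$, some group of each type therefore contains $q$ sites of $U$. Choose $\mathsf A$ and $\mathsf Q$ among these sites, and $\mathsf B$ in $B\cap U$.

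For the norm bounds, condition on $(\xi,\xi')$. Each submatrix between $B$ and a group is the designed rank-one matrix, plus a projected Gaussian matrix and an error, both of norm $O_{\theta_1}(\sqrt A)$. The other submatrices within the machine are independent of the selection and have norm $O_{\theta_1}(\sqrt A)$. This proves (a).

The groups are determined by $J_{PP}$, so their couplings to sites outside $P$ are independent of the selection. This proves (c). It also proves (b), because there are only $e^{o(q)}$ sets $T$. All failure probabilities are exponentially small, so we may sum over intervals, sizes and groups. ∎

Consider an *active set* $S'\subset S$ that contains the clock. The machine *runs* on $S'$ if

$$
|m_{\mathsf B}|\ge\tfrac12,\qquad |(J_{S,S^c}X_{S^c})_{S'}|\le C_0A\sqrt N.
$$

The constant $C_0$ is specified below and does not depend on $M$. We take $M$ so large that, under the second condition, at most $n/8$ active sites have a field farther than $M\sqrt A/4$ from the drive.

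A running machine can reverse the sign of $m_{\mathsf B}$ with at most $2n$ free flips, each having at least $n/8$ choices. For example, if $m_{\mathsf B}\ge1/2$, flip $\mathsf A$ until $m_{\mathsf A}\ge1/2$, and then flip $\mathsf B$ until $m_{\mathsf B}\le-1/2$.

### Flipping target spins

**Lemma 8.** *Let a machine run on $S'$, with $|S'|=q'$, and let $b=\varepsilon'q'$ satisfy $2n\le\zeta b$, where $\zeta\le1/2$. Let $T$ lie outside its interval, with $t=|T|$ in the range of Lemma 5 for $q'$. Assume $\lambda_i\le y$ on $T$, and that flipping spins of $T$ preserves the running condition.*

*(a) For any $m\le N$, all but $o(t)$ sites of $T$ can be flipped. This takes at most $(1+\zeta)m+3q'$ free flips of the machine, each with at least $n/8$ choices. The flips in $T$ cost at most*

$$
2\beta\big(\bar R_b(t,q',m)+3\delta t\big)+O(\ell t).
$$

*(b) If $\lambda_i\le y/2$ on $T$ and $\varepsilon'$ is small enough in terms of $y$, then at least $t/2$ sites of $T$ can be flipped at total cost at most $C_y\ell Nt/q'$.*

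*In both cases the machine keeps running and no other spin changes.*

*Proof.* (a) Let $G=(-X_iJ_{ij})_{T\times S'}$, and take checkpoints that attain $R_b(G,m)$. To approach a checkpoint, make the required register flips in the direction of the drive until fewer than $b/4$ remain. Then reverse the clock and do the same in the other direction. This reaches a point $z'_j$ within distance $b$ of $z_j$, and the total number of flips is as stated.

At checkpoint $j$, flip the targets assigned to it whose stability is at most $\psi((Gz'_j)_i)+2\delta$. Continue as long as there are at least $s^{10}N$ choices. Postpone any target with $(Gz'_j)_i<0$ to the end, and then treat it in the same way with the bound $y+2\delta$.

By Lemma 1, three quantities are less than $\delta$ in absolute value at all but $o(t)$ targets:

- the initial value of $Gz$;
- the net change of $Gz$ at the end;
- the change of field due to other targets, at any time.

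Every other target meets its bound, and the restriction on the number of choices loses only $o(t)$ more. Eq. S4.1 and Lemma 5(a) give the cost.

(b) Take $m=C_yNt/q'$. By Lemma 5, we may arrange that $R_b(G,m)\le yt/16$. At least $3t/4$ targets then have $(Gz'_{j(i)})_i\ge3y/4$, and all but $o(t)$ of these can be flipped freely. Flip only those. Each machine flip costs at most $3\ell$. ∎

### Adjusting the fields on a machine

Let $S$ be one machine of size $AN$, or the union of two of sizes $AN$ and $2AN$ in disjoint intervals. We want $h^S=J_{S,S^c}X_{S^c}$ to follow a curve $z$ that starts at its current value. Put $W=h^S-z$.

Call a site $j$ outside these intervals *$\Gamma$-aligned* if

$$
X_j(J^{\mathsf T}W)_j\ge\Gamma|W|/\sqrt N.
$$

We always have $\Gamma\ge\Gamma_0$, for a constant $\Gamma_0>0$ fixed in Note 5. Set

$$
C_3=1+\frac{3C_2^2}{\zeta\Gamma_0},\qquad C_0=2C_3+9C_2.
$$

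**Lemma 9.** *Suppose that, whenever $|W|\ge(C_3-1)A\sqrt N$, we can flip a nonempty batch of at most $A^{1.1}N$ aligned sites, changing no other spin outside $S$. Then $z$ can traverse any curve of length $L$, with $|W|\le C_3A\sqrt N$ between batches, using at most*

$$
\frac{L\sqrt N}{2(1-\zeta)\Gamma}
$$

*flips outside $S$.*

*Proof.* By Lemma 7(b), flipping a batch $T$ changes $|W|^2$ by at most

$$
-4\Gamma|T||W|/\sqrt N+12C_2^2A|T|.
$$

Above the threshold, $|W|$ therefore decreases by at least $2(1-\zeta)\Gamma|T|/\sqrt N$. Below it, advance $z$ by $A\sqrt N$. The total decrease cannot exceed $L$. ∎

To *start* a machine, first move $z$ to the value $1$ on $\mathsf B$. All but $o(n)$ sites of $\mathsf B$ then have positive fields, so free flips give $m_{\mathsf B}\ge1/2$ at cost $O(n\ell)$. Then move $z$ to zero on the desired active set.

## Supplementary Note 5: Reproducing the escape at a smaller margin

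Choose $\zeta\le1/20$ with

$$
(1+10\zeta)\,\kappa'/\kappa\le1-\zeta. \tag{S5.1}
$$

By Lemma 1, choose $\rho>0$ so that flipping any $m\le2\rho N$ spins moves at most $m/4$ fields by $\kappa/2$. Let $\Gamma_0=c/8$, with $c$ from Lemma 4 for this $\rho$.

The remaining constants are chosen in the order $\kappa_1,\sigma,\varepsilon,\delta,\varepsilon',\nu,M,D$, and $\beta$ is chosen last. We take $\nu$ small enough that $2n\le\zeta b$ in every use of Lemma 8.

Fix $x\in\mathcal A$ and put $y_0=10/\sqrt\theta$. The set

$$
U^+=\{i:|(Jx)_i|\le y_0,\ |(Jx^*)_i|\le y_0\}
$$

omits at most $\theta N/5$ sites. We work with a subset $U\subset U^+$ of size at least $\theta N/2$.

By Lemma 3, there is a $(0.1,0.2)$-rich interval $P^+$ of length $s^{0.7}N$ in which $U$ has density at least $\theta/4$. All machines are built in $U\cap P^+$, with $\theta_1=\theta/8$.

### Completing the route

**Lemma 10.** *Fix $\chi>0$. Suppose the chain has flipped $O(sN)$ distinct sites since leaving $x$, and a machine of size $\chi q_0$ has been started by Lemma 9 with all its sites active. Then $x^*$ can be reached at cost*

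$$
\big(C_4\chi^{-1/2}+o(1)\big)\sqrt\beta N,
$$

*where $C_4$ depends only on $\theta$.*

*Proof.* **(i) Doubling.** Use a machine of size $q=AN$ to start one of size $2q$ in a disjoint interval. Repeat until $A\ge s^{0.8}$.

We use only unflipped sites of $U$ whose fields have moved by less than one. The procedure flips $O(s^{0.4}N)$ distinct sites in total. By Lemma 1, only $O(s^{0.8}\ell N)$ fields move by one. All targets are taken outside $P^+$. So Lemma 7 always supplies the next machine, and richness supplies aligned targets with $\Gamma=\sqrt{0.2\,\ell}$.

Apply Lemma 9 to the union of the two machines, keeping $z$ fixed on the old one. Lemma 7(b,c) and the choice of $C_0$ ensure that the old machine keeps running. The curve has length at most $C_\theta\sqrt q$, so it requires at most $C_\theta\sqrt{qN/\ell}$ target flips. By Lemma 8(b), with batches of size $A^{1.5}N$, each costs at most $C_\theta\ell N/q$.

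One doubling thus costs at most $C_\theta N\sqrt{\ell N/q}$. These costs sum to at most $C_4\chi^{-1/2}\sqrt\beta N$.

**(ii) Approaching $x^*$.** Keep $z=0$ on the last machine $S$. Let $H$ be the set of wrong sites outside its interval $P$, and suppose $|H|\ge\rho N$.

The vector $X\mathbf 1_H$ equals $(X-x^*)/2$ off $P$. Both $|(JX)_S|$ and $|(Jx^*)_S|$ are $o(\sqrt N)$, so

$$
\sum_{j\in H}X_j(J^{\mathsf T}W)_j=o(|W|\sqrt N).
$$

By Lemma 4, the positive terms sum to at least $c|W|\sqrt N/4$. Cauchy–Schwarz then gives at least $(c/24)^2N$ sites of $H$ that are $\Gamma_0$-aligned. Half of them have fields bounded in terms of $\rho$.

Flip a batch of these by Lemma 8(b), and repeat. The inequality in the proof of Lemma 9 keeps $|W|\le C_3A\sqrt N$. We come within distance $2\rho N$ of $x^*$ at cost $O(\ell s^{-0.8}N)=o(\sqrt\beta N)$.

**(iii) Reaching $x^*$.** At distance $m\ge4\beta^{-3}N$, at least half of the wrong spins can flip freely, by the choice of $\rho$. At smaller distances, half of them have fields at most $\sqrt{18N/m}$ in absolute value. Summing Eq. S4.1 over $m$ gives a cost $O(N)$. ∎

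### States with many weakly stable spins

**Lemma 11.** *Fix $u>0$. If $F_x(u)\ge s^{1-\zeta}$, then $x^*$ can be reached from $x$ at cost $C_5\sqrt{u\beta}\,N$, where $C_5$ depends only on $\theta$ and $\zeta$.*

*Proof.* Take $U=U^+$ and $U_1=\{i:\lambda_i(x)<u\}$. Apply Lemma 3 to $U_1$ with $(\alpha,\gamma,\tau)=(1-\zeta,\zeta/4,1-\zeta/2)$. In a partition of $P^+$ into intervals of length $Dq_0/u$, only a vanishing fraction fail to be rich. We can therefore place a machine of size $q_0/u$ in a rich interval.

Start it by Lemma 9, flipping aligned sites of $U_1$ one at a time. This takes at most $CsN/\sqrt u$ flips. By Lemma 1, each step has at least $s^\tau N/2$ choices with stability below $2u$, so it costs at most $4\beta u+O(\ell)$. Finish with Lemma 10, taking $\chi=1/u$. ∎

Since $F_x(4)\ge7/16$, the cost is always at most $2C_5\sqrt\beta N$.

### Proof of Proposition 5

Let $VN$ be the smaller of $4C_5\sqrt\beta N$ and the least charge of an escape path. Apply Eqs. S3.2–S3.4 to the stages with $k\varepsilon\le1$. For small $\delta\sigma$ this gives

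$$
V\ge c_1\sqrt\beta,
$$

with $c_1>0$ independent of $\sigma,\varepsilon,\delta$.

By Lemma 1, $\mathcal A$ is farther than $2\sigma sN$ from $x^*$. Each passage from $x^*$ to $\mathcal A$ therefore contains an escape path, beginning at its last visit to distance $n_0$. The chain jumps at rate at most $N$. Lemma 6(a), with $\delta\le\zeta/8$, proves (i).

For (ii), choose $\kappa_1>0$ with $C_5\sqrt{\kappa_1}\le c_1/2$. If $V=4C_5\sqrt\beta$ or $F_x(\kappa_1)\ge s^{1-\zeta}$, Lemma 11 gives cost at most $VN/2$. Assume that neither holds, and take

$$
U=\{i\in U^+:\kappa_1\le\lambda_i(x)<\kappa'\}.
$$

This set has at least $\theta N/2$ sites. Within distance $O(sN)$ of $x$, Lemma 1 bounds the total flip rate by $2s^{1-\zeta}N$. A free flip with a number of choices of order $q_0$ therefore costs at most $(1+2\zeta)\ell$.

Apply Lemma 6(b) to a cheapest escape path. Eqs. S3.2 and S3.4 give $q_p\ge c\sigma q_0$ when $\sigma$ is large and $\delta\sigma\le1$.

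**(i) Transferring the schedule.** Build a machine in $U\cap P^+$ with a register of size $|I_p|+2\delta q_0$. By Lemma 3, its interval can be chosen $(1-2\zeta,1-\zeta)$-rich for $(x,U)$.

Identify all but $2\delta q_0$ register sites with $I_p$. Let $S_0$ consist of the remaining register sites and the clock. Define $z^k=0$ on $S_0$ and

$$
z_i^k=h_i^S(x)\Big(1-\frac{(v_1+\dots+v_k)_i}{\kappa-\delta}\Big)_+,\qquad i\in I_p.
$$

Thus $z^k$ vanishes on $S_0\cup I_k$, which has at least $q_k$ sites.

The fields of $x$ on $U$ are at most $\kappa'$ in absolute value. By Lemma 7(a), $h^S(x)$ differs from them by $o(\sqrt{q_0})$ in norm. Eq. S3.3 gives

$$
|z^{k+1}-z^k|\le\frac{\kappa'}{\kappa-\delta}\,g\varepsilon s\sqrt N+o(\sqrt{q_0}). \tag{S5.2}
$$

We follow this schedule by Lemma 9, with $2\Gamma=g\sqrt{1-2\zeta}$. Only $O(sN)$ distinct sites will flip. So there are always at least $s^{1-\zeta}N/2$ unflipped aligned sites with stability at most $\kappa'+\delta\le\kappa-4\delta$.

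**(ii) Starting the machine.** Flip aligned sites one at a time to start the clock and reach $z^1$. For small $\nu$, the curve has length at most $C(\sqrt\delta+\varepsilon)\sqrt{q_0}$. The cost is at most $C(\sqrt\delta+\varepsilon)\sqrt\beta N$.

**(iii) Following the stages.** To move from $z^k$ to $z^{k+1}$, run the machine on $q_k$ sites of $S_0\cup I_k$, including the clock. By Eq. S5.2, the number of target flips is at most

$$
(1+3\zeta)\frac{\kappa'}{\kappa-\delta}\,\varepsilon sN.
$$

Perform each batch by Lemma 8(a), using a pair $(t,m)$ that attains $\varphi(q_k)$. Such a pair has $\ell m\le2\beta\kappa t$, so $mq_k/N=O(t)$. For small $\varepsilon'$, Lemma 5(b) therefore gives $\bar R_b\le\bar R+4\delta t$. Since $q_k\ell=o(\beta t)$, the cost per target flip is at most

$$
(1+4\zeta)\varphi(q_k)+C\delta\beta.
$$

By Eqs. S3.4 and S5.1, all the stages together cost at most $\big((1-\zeta)V+C\delta\sigma\sqrt\beta\big)N$.

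**(iv) Finishing.** At $z^p$ the whole machine is active, and its size is at least $c\sigma q_0$. Lemma 10 reaches $x^*$ at a further cost of at most $C\sigma^{-1/2}\sqrt\beta N$.

The total cost, divided by $N$, is at most

$$
(1-\zeta)V+C\big(\sigma^{-1/2}+\varepsilon+\sqrt\delta+\delta\sigma\big)\sqrt\beta,
$$

where $C$ is independent of $\sigma,\varepsilon,\delta$. Take $\sigma$ large, then $\varepsilon$ and $\delta$ small. Since $V\ge c_1\sqrt\beta$, this is at most $(1-\zeta/2)V$. All estimates hold simultaneously for every $x\in\mathcal A$, which proves (ii). ∎

## Supplementary Note 6: The maximal margin

We combine a second-moment calculation with concentration, a method going back to Frieze [15]. Related calculations for symmetric couplings appear in [9,10].

### First moment

For fixed $x$, the stabilities have the law of $z_i+m$, where the $z_i\sim\mathcal N(0,1)$ and $m\sim\mathcal N(0,\eta/N)$ are independent. By Sanov's theorem, their empirical distribution obeys a large deviation principle with good rate function

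$$
\mathcal I(\mu)=\inf_m\Big[D_{\rm KL}\big(\mu\,\|\,\mathcal N(m,1)\big)+\frac{m^2}{2\eta}\Big].
$$

W.h.p., all $2^N$ empirical distributions therefore lie in any given neighborhood of the compact set $\{\mathcal I\le\log2\}$.

If $\mu$ is supported on $[\kappa,\infty)$, then $\mathcal I(\mu)\ge\log2-\Sigma(\kappa)$. This proves $\kappa_*\le\kappa_a$. At $\kappa=\kappa_a$, equality holds only for the law in Eq. 5. Corollary 3 thus follows from Theorems 1 and 2 by compactness.

### Second moment for small $\eta$

Fix $0<\kappa<\kappa_a(\eta)$, and let $Z$ count the configurations with all stabilities at least $\kappa$. Then $\mathbb EZ=e^{N\Sigma+o(N)}$, where $\Sigma=\Sigma(\kappa)>0$. We claim that, for small $\eta$,

$$
\mathbb EZ^2\le e^{2N\Sigma+o(N)}. \tag{S6.1}
$$

By symmetry, it suffices to consider pairs $x,x'$ at distance $dN$ with $d\le1/2$.

**Close pairs.** On the sites where $x$ and $x'$ agree, their stabilities have the joint law of

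$$
\sqrt{1-d}\,z_i+m\pm\sqrt d\,z_i',
$$

with the $z'_i$ further independent standard Gaussians. For $|m|\le1$ and small $d$, both exceed $\kappa$ with probability at most $\Phi(m-\kappa)e^{-c\sqrt d}$. The event $|m|>1$ is negligible for small $\eta$.

These pairs therefore contribute an exponent of at most $\Sigma+d\log(e/d)+Cd-c\sqrt d$. This is at most $\Sigma$ for $d\le d_0$, an absolute constant.

**Other pairs.** Put $\tau_i=x_ix_i'$ and $q=1-2d$. Eq. 1 gives

$$
\operatorname{Cov}\big(\lambda_i(x),\lambda_j(x')\big)=\delta_{ij}\tau_iq+\eta\tau_i\tau_j/N.
$$

Add the rank-one matrix $\frac{\eta}{2N}(\tau,-\tau)(\tau,-\tau)^{\mathsf T}$ to the joint covariance. For $d\ge d_0\ge\eta$, the original Gaussian density is at most twice the new one.

Under the new law, the stabilities are $z_i+m_1+\tau_im_3$ and $z_i'+m_2+\tau_im_3$. Here the pairs $(z_i,z_i')$ are independent, with unit variances and correlation $\tau_iq$. The independent shifts $m_1,m_2,m_3$ have variances $\eta/N,\eta/N,\eta/2N$.

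Let $\Phi_q$ be the bivariate normal distribution function with correlation $q$. The exponent is at most the maximum of

$$
\Xi=\Xi_0-\frac{m_1^2+m_2^2+2m_3^2}{2\eta},
$$

where

$$
\Xi_0=\log2+\sum_{\tau=\pm1}\frac{1+\tau q}2\log\frac{2\Phi_{\tau q}(m_1+\tau m_3-\kappa,\ m_2+\tau m_3-\kappa)}{1+\tau q}.
$$

When $\kappa$ and the shifts vanish, $-\Xi_0$ is the binary relative entropy between $(1+q)/2$ and $1/2+\pi^{-1}\arcsin q$. It is positive for $0<|q|<1$, and its second derivative at zero is $(1-2/\pi)^2$.

Hence $\partial_q^2\Xi_0\le-c$ on a fixed small cube around the origin in $(q,m_1,m_2,m_3)$, where the other second derivatives are bounded. For small $\eta$, the function $\Xi$ is concave on this cube. It is negative outside the cube for $|q|\le1-2d_0$, by continuity when the shifts are small and by the quadratic penalty otherwise.

Finally, $\Xi$ is invariant under $(q,m_3)\mapsto(-q,-m_3)$. Its maximum on the cube is thus attained at $q=m_3=0$, where it is at most $2\Sigma$. This proves Eq. S6.1, and so $\mathbb P(Z>0)\ge e^{-o(N)}$.

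### Concentration and monotonicity

Define

$$
Y_\delta=\max_x\ \min_{|I|=\lceil\delta N\rceil}\ \frac1{|I|}\sum_{i\in I}\lambda_i(x).
$$

Each average has variance at most $2/(\delta N)$, so

$$
\mathbb P(|Y_\delta-\mathbb EY_\delta|>u)\le2e^{-\delta Nu^2/4}.
$$

Together with $\|J\|\le3$, this shows that $\kappa_*=\inf_\delta\liminf_N\mathbb EY_\delta$. Since $\mathbb P(Y_\delta\ge\kappa)\ge e^{-o(N)}$, it also gives $\kappa_*\ge\kappa$. Thus $\kappa_*=\kappa_a>0$ for small $\eta>0$.

For monotonicity we use Gordon's inequality [16] in the following form. Suppose two centered Gaussian arrays have the same covariances within each row, and the first has smaller or equal covariances between distinct rows. Then the expected maximum of the row minima is at least as large for the first.

Index the rows by $x$ and the columns by $I$, and let $\eta<\eta'$. Add a common independent $\mathcal N(0,(\eta'-\eta)/N)$ variable to the array at $\eta$. The covariance at $\eta'$ minus that of the modified array is

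$$
\frac{\eta'-\eta}N\Big[\frac1{|I|^2}\sum_{i\in I}\tau_i\sum_{j\in I'}\tau_j-1\Big]\le0,
$$

with equality when $x=x'$. Hence $\mathbb EY_\delta$ is nondecreasing in $\eta$. This completes the proof of Theorem 1. ∎
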